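# Bandit Samplers That Approach the Exact Optimal Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit samplers for graph neural networks (GNNs) learn which $k$ of the $n$ neighbors of a vertex to aggregate. Liu et al. (2020) bounded the cumulative variance of such a sampler by $3$ times the optimum plus a term of order $\sqrt T$, and related work attains the factor $1$. However, these bounds concern objectives that depend only on the norms of the messages. The exact variance also depends on which neighbors are drawn together, and its optimum can be smaller by an unbounded factor. In this paper, we compete in exact variance with every unbiased, nonnegatively weighted sampler of $k$ neighbors. Against an adaptive adversary and with high probability, our sampler is within a factor $1+\epsilon$ of the optimum, with an additive term polylogarithmic in $T$. This term is $\tilde O(kn^2/\epsilon^2)$ for fixed aggregation weights and $\tilde O(kn^4/\epsilon^2)$ for attention weights. For every fixed $k\ge2$ we prove lower bounds that match up to logarithms. In particular, the minimax regret in the two cases is $\tilde\Theta(n^{2/3}T^{2/3})$ and $\tilde\Theta(n^2T^{2/3})$. We also show that for $k\ge 3$ no such guarantee is possible with the usual inverse-inclusion-probability weights.

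## 1 Introduction

A GNN layer computes a weighted sum of the embeddings of a vertex's neighbors. On large graphs this sum is estimated from a sample of $k$ of the $n$ neighbors. The embeddings change during training and are seen only when sampled, so a good sampler has to be learned from partial feedback.

Liu et al. [1] treat this as an adversarial bandit problem over distributions $Q$ on $k$-subsets. Their main theorem reads
$$
\sum_{t=1}^T\mathbb V_e^t(Q^t)\le 3\sum_{t=1}^T\mathbb V_e^t(Q^\star)+10\sqrt{\frac{Tn^4\ln(n/k)}{k^3}},\tag{1}
$$
where the effective variance $\mathbb V_e$ is the second moment of the estimator. When $k$ neighbors are drawn at once, their proof replaces $\mathbb V_e$ on both sides by an upper bound that involves only norms and inclusion probabilities. For objectives of that kind, the factor $3$ can be lowered to $1$ [4, 5].

Such objectives miss a large part of what a sampler can do. Suppose that $k=2$, the weights are uniform, and half of the embeddings equal $+1$ while the rest equal $-1$. All norms are equal, and the best pair of independent draws from one distribution has variance $1/2$. Drawing one neighbor of each sign has variance $0$.

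**Present work.** We bound the exact effective variance, and we compare it with the best joint sampler in hindsight. Our sampler is unbiased at every step and never reads more than $k$ neighbors. It learns the weights of the estimator together with the distribution of the sample, which turns the problem into a constrained linear bandit of dimension $n^2$.

To summarize: **(1)** We replace the factor $3$ in (1) by $1+\epsilon$ and the $\sqrt T$ term by a polylogarithmic one, for the exact variance and a larger class of competitors (Theorem 1). **(2)** We show that for each fixed $k\ge2$ the dependence on $n$, $T$ and $\epsilon$ is optimal up to logarithms (Theorem 2). **(3)** We show that (1), read for the exact variance, fails for every algorithm that uses the multiple-play estimator of [1] (Theorem 3).

## 2 Problem Setting

Fix a vertex with neighbors $1,\dots,n$, a sample size $1\le k\le n$ and a horizon $T$, where $n,T\ge2$. At step $t$ the vertex needs
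$$
\mu(t)=\sum_{j=1}^n z_j(t),\qquad z_j(t)=\alpha_j(t)h_j(t).
$$
As in the analysis of [1], the embeddings satisfy $\|h_j(t)\|\le1$, and the weights $\alpha_j(t)$ are nonnegative and sum to $1$. Let $b_j\in(0,1]$ be known bounds with $\alpha_j(t)\le b_j$, and put
$$
\rho=\sum_j b_j\in[1,n].
$$
For graph convolution networks (GCNs) the weights are fixed, so $b_j=\alpha_j$ and $\rho=1$. For attentive GNNs we can always take $b_j=1$ and $\rho=n$.

A **sampler** $P$ is a finitely supported distribution of pairs $(S,w)$. Here $S$ is a $k$-subset of neighbors, $w\in\mathbb R_{\ge0}^n$ vanishes outside $S$, and $\mathbb E_Pw_j=1$ for all $j$. The estimator $\hat\mu=\sum_{j\in S}w_jz_j$ is then unbiased. Its effective variance is
$$
\mathbb V_e^t(P)=\mathbb E_P\Big\|\sum_{j\in S}w_jz_j(t)\Big\|^2 ,
$$
which exceeds its variance by $\|\mu(t)\|^2$, a quantity that does not depend on $P$.

Both estimators of [1] are of this form. One is importance sampling with replacement. The other is the **Horvitz–Thompson (HT) sampler**, which draws $S$ from a distribution $Q$ with all $q_j=Q(j\in S)>0$ and sets $w_j=\mathbf 1\{j\in S\}/q_j$. We write
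$$
V^\star=\inf_P\sum_{t=1}^T\mathbb V_e^t(P),\qquad V^\star_{\rm HT}=\inf_Q\sum_{t=1}^T\mathbb V_e^t(Q).
$$
By Jensen's inequality,
$$
V^\star\le V^\star_{\rm HT}\le\inf_Q\sum_{t}\sum_j\frac{\alpha_j(t)\|h_j(t)\|^2}{q_j}.\tag{2}
$$
The last expression is the benchmark used in the multiple-play proof of (1).

At each step the algorithm chooses a sampler $P_t$. The adversary, who knows $P_t$ and the past, chooses the weights and embeddings. The algorithm then draws $(S,w)\sim P_t$ and observes $\alpha_j(t)$ and $h_j(t)$ for $j\in S$. As in the regret analysis of [1], we do not treat the estimation of the softmax denominator.

We write $\mathbb E_t$ for expectation given everything before the draw at step $t$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Related Works

Three lines of work are relevant.

First, *norm-based samplers* minimize objectives of the form $\sum_ja_j(t)/q_j$. The factor $3$ in (1) goes back to Salehi et al. [2]. Namkoong et al. [3] compete with distributions near the uniform one. For $k=1$ and $\alpha_j=1/n$, Borsos et al. [4] obtain the factor $1$ with regret $\tilde O(n^{1/3}T^{2/3})$. Zeng et al. [5] obtain $\tilde O(n^{1/3}T^{2/3}/k^{4/3})$ for independent inclusions with expected sample size $k$. Changing comparators are studied in [6, 7]. These benchmarks ignore inner products between messages, and Theorem 2 shows that the $n^{1/3}$ rate is unattainable once inner products count.

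Second, some samplers *go beyond norms*. The closest is that of Borsos et al. [8], which has regret $\tilde O(T^{4/5})$ against the best mixture of a supplied list of distributions, possibly over sets. That bound grows polynomially with the length of the list, which would be $\binom nk$ here. Zhang et al. [9] use inner products in their reward, but their estimator is biased and their regret concerns that reward. We know of no earlier bound, polynomial in $n$ and $k$, against all distributions on $k$-subsets.

Third, we use several existing *techniques*. Estimators whose weights depend on the whole sample are classical [10]. Our loss estimate is the least-squares estimate of linear bandits [11], applied separately to several layers. Each layer comes from the outlier removal of Dunagan and Vempala [12], in a regularized form similar to the cores of Ruan et al. [13]. Excluding poorly observed actions is a known route to small-loss bounds [14, 15]. Here exclusion would bias $\hat\mu$, which is why we keep such actions and give them layers of their own. Our update is a variant of Prod [16], and our discretization is Maurey's empirical method. The $T^{2/3}$ obstacle created by rare nonzero observations is known from stratified sampling [17].

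## 4 Joint Samplers as Bandit Problems

We describe a weight vector by a direction and a scale. Fix $\epsilon\in[1/T,1]$ and let $\gamma=1/\lceil8/\epsilon\rceil$, so that $\epsilon/9\le\gamma\le\epsilon/8$. Let $X$ be the set of probability vectors in $\mathbb R^n$ with at most $k$ nonzero entries, all multiples of $1/T$. An **action** is a pair $(x,s)$ in
$$
\mathcal A=X\times\{1/T,\,2/T,\,\dots,\,1/\gamma\},\qquad|\mathcal A|\le 9T^2(2nT)^k .
$$
A **policy** is a distribution $\nu$ on $\mathcal A$ in the closed convex set
$$
\mathcal K=\{\nu:\ \mathbb E_\nu[x]=b/\rho,\ \ \mathbb E_\nu[1/s]\le1-\gamma\}.
$$
This set is nonempty: take $s=2$, and let $x$ be the $j$-th basis vector with probability $b_j/\rho$. The **loss** of $(x,s)$ at step $t$ is $s\,g_t(x)$, where
$$
g_t(x)=\Big\|\sum_jx_j\frac{z_j(t)}{b_j}\Big\|^2\in[0,1].
$$
We put $G(x)=\sum_tg_t(x)$.

The function $g_t$ is linear in a feature vector:
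$$
g_t(x)=\langle\phi(x),\theta_t\rangle,\qquad \phi(x)\in\mathbb R^d,\quad\|\phi(x)\|\le1,\quad\|\theta_t\|\le n .
$$
For $k\ge2$, take $d=n^2$ and $\phi(x)=xx^\top$, with $\theta_t$ the Gram matrix of the vectors $z_j(t)/b_j$. For $k=1$, take $d=n$ and $\phi(x)=x$, with $\theta_t$ the diagonal of that matrix.

**Discussions.** The first constraint in $\mathcal K$ will give unbiasedness, and the second leaves probability $\gamma$ free for exploration. The difficulty is that losses can be as large as $1/\gamma$, while the best policy may have almost no loss because messages cancel. We therefore need loss estimates that are bounded and whose variance is small whenever the loss of the current policy is small.

## 5 Algorithms

Each step has three parts: **(1)** turn the policy into a sampler, **(2)** use the free probability to estimate $g_t$, and **(3)** update the policy. The parameters are
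$$
\psi(s)=s+\gamma s^2,\quad R=\lceil2\log_2T\rceil,\quad\lambda=(nT)^{-8},\quad\Lambda=2d\ln(1+1/\lambda),\quad B=\frac{R\Lambda}{\gamma},\quad\eta=\frac{\gamma}{8B}.
$$
On $(0,1/\gamma]$ we have $\psi(s)\le2s\le2/\gamma$ and $\psi'(s)\le3$. For $x\in X$, fix a $k$-subset $S(x)$ containing the support of $x$.

> **Algorithm 1: Joint Bandit Sampler.**
>
> Let $\nu_1$ minimize $\mathrm{KL}(\nu\,\|\,\text{uniform})$ over $\mathcal K$. For $t=1,\dots,T$:
>
> 1. Set $M_t(x)=\sum_s\nu_t(x,s)\psi(s)^2$. Run Peel$(M_t)$ from Appendix A. It returns at most $R$ disjoint layers $X_r\subseteq X$, with distributions $\pi_r$ and matrices $\Sigma_r$.
> 2. Draw one of the following mutually exclusive outcomes.
>    - *Play* $(x,s)$, with probability $\nu_t(x,s)/s$. Take $S=S(x)$ and $w_j=\rho sx_j/b_j$.
>    - *Probe* $x'\in X_r$, with probability $\gamma\pi_r(x')/R$. Take $S=S(x')$ and $w=0$.
>    - With the remaining probability, take any $S$ and $w=0$.
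> 3. If $x'\in X_r$ was probed, set $\hat g_t(x)=\frac R\gamma\,\phi(x)^\top\Sigma_r^{-1}\phi(x')\,g_t(x')$ for $x\in X_r$. In every other case set $\hat g_t(x)=0$.
> 4. Set $y_t(x,s)=\eta\psi(s)\hat g_t(x)$ and $\tilde\nu_{t+1}\propto\nu_t/(1+y_t)$. Let $\nu_{t+1}$ minimize $\mathrm{KL}(\nu\,\|\,\tilde\nu_{t+1})$ over $\mathcal K$.

### 5.1 The Sampler

Let $P_t$ be the distribution of $(S,w)$ in step 2.

**Proposition 1.** *$P_t$ is a sampler, and $\mathbb V_e^t(P_t)=\rho^2\,\mathbb E_{\nu_t}[s\,g_t(x)]$.*

One may replace $w$ by $\mathbb E[w\mid S]$, so that the weights are a function of the sampled set. This keeps the estimator unbiased and cannot increase its variance.

Every competitor is nearly matched by a policy, even when its weights are very large and even when the policy is charged $\psi(s)$ in place of $s$.

**Proposition 2.** *For every sequence of messages and every sampler $P$, there is $u\in\mathcal K$ with*
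$$
\mathbb E_u[\psi(s)G(x)]\le\frac{1+5\gamma}{\rho^2}\sum_t\mathbb V_e^t(P)+\frac3\gamma .
$$

### 5.2 The Loss Estimates

Let $X_0$ be the set of directions that lie in no layer at step $t$.

**Proposition 3.** *At every step:*

1. $M_t(X_0)\le M_t(X)/T^2$;
2. $|\hat g_t(x)|\le B$ *for all $x$;*
3. $|\mathbb E_t\hat g_t(x)-g_t(x)|\le1/T$ *for $x\notin X_0$;*
4. $\mathbb E_t\sum_xM_t(x)\hat g_t(x)^2\le B\sum_xM_t(x)g_t(x)$.

Part 2 gives $|y_t|\le1/4$, so the update is well defined. Part 4 bounds the estimation variance by a loss of the current policy, and the extra charge $\gamma s^2$ in $\psi$ pays for it.

## 6 Regret Analysis

**Theorem 1.** *Let $\epsilon\in[1/T,1]$ and $\delta\in(0,1)$. Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\sum_{t=1}^T\mathbb V_e^t(P_t)\le(1+\epsilon)V^\star+\frac{C\rho^2d\,\ln^2(nT)\,\big(k\ln(nT)+\ln(1/\delta)\big)}{\epsilon^2},
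$$
*where $d=n^2$ for $k\ge2$ and $d=n$ for $k=1$.*

By (2), the bound also holds against the benchmark of [1]. For constant $\epsilon$ and $k\le n/2$, its additive term is below that of (1) once $T$ exceeds $k^5\rho^4$, up to logarithms.

The lower bound hides a perfect matching of neighbors whose messages cancel but are rarely nonzero.

**Theorem 2.** *Let $k\ge2$, $n\ge600k$, $\rho\in[1,n]$, $b_j=\rho/n$ and $\epsilon\in[0,1/8]$. For every algorithm there is a fixed sequence of scalar messages on which*
$$
\mathbb E\sum_{t=1}^T\mathbb V_e^t(P_t)\ge(1+\epsilon)V^\star_{\rm HT}+c\min\Big\{\frac{\rho T}k,\ \frac{\rho^{4/3}n^{2/3}T^{2/3}}{k^{5/3}},\ \frac{\rho^2n^2}{k^3\epsilon^2}\Big\}.
$$
*The third term is read as infinite when $\epsilon=0$.*

Let $\mathcal R_\epsilon$ be the minimax value of $\mathbb E[\sum_t\mathbb V_e^t(P_t)-(1+\epsilon)V^\star]$. At $\epsilon=0$ the terms $\|\mu(t)\|^2$ cancel, so $\mathcal R_0$ is also the minimax regret of the variance itself.

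**Corollary 1.** *For all $k$ and $b$, we have $\mathcal R_0\le C\rho^{4/3}(kd)^{1/3}T^{2/3}\ln(nT)$. Under the conditions of Theorem 2,*
$$
c\,k^{-3}\,\Phi\le\mathcal R_\epsilon\le C\,k\ln^3(nT)\,\Phi,\qquad\Phi=\min\{\rho T,\ \rho^{4/3}n^{2/3}T^{2/3},\ \rho^2n^2/\epsilon^2\}.
$$

For $k=1$ and $\rho=1$ this recovers the rate $\tilde O(n^{1/3}T^{2/3})$ of [4]. For each fixed $k\ge2$, the power of $n$ becomes $2/3$.

Algorithm 1 does not use HT weights. The next theorem shows that this change is necessary.

**Theorem 3.** *Let $k\ge3$, $n\ge4k$ and $\alpha_j=1/n$. Consider any randomized algorithm that chooses an HT sampler $Q_t$ at every step, even one that sees all embeddings after each step. There is a fixed sequence of scalar embeddings on which $V^\star_{\rm HT}=0$ and*
$$
\mathbb E\sum_{t=1}^T\mathbb V_e^t(Q_t)\ge\frac1{n^2}\min\Big\{\frac{T}{384k^2n},\ 2^{\lfloor n/k\rfloor-6}\Big\}.
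$$

Take $k$ fixed, $T=n^{11}$ and $n$ large. Then (1) fails for the exact variance of HT samplers, with any constant in place of $3$. This does not contradict the norm-based reading of (1).

A step of Algorithm 1 consists of linear algebra and one convex program in $(nT)^{O(k)}$ variables. The size is polynomial for fixed $k$, and one should not expect running time polynomial in $k$ as well.

**Proposition 4.** *Let $k$ be part of the input and $\alpha_j=1/n$. Suppose an algorithm draws each $(S,w)$ in time polynomial in $n$, $T$ and the size of its feedback. Suppose also that, for some polynomial $p$ and some $a\in(0,1]$, it satisfies $\mathbb E\sum_t\mathbb V_e^t(P_t)\le p(n)(V^\star_{\rm HT}+T^{1-a})$ on every fixed sequence. Then $\mathrm{NP}=\mathrm{RP}$.*

## 7 Conclusions

A bandit sampler can come within a factor $1+\epsilon$ of the best joint sampler of the same size, in exact effective variance, at an additive cost polylogarithmic in the horizon. For fixed $k\ge2$ this cost is optimal up to logarithms.

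The dependence on $k$ is not settled. Our bounds differ by a factor $k^4$ in the additive term and by $k^2$ in $\mathcal R_0$. Algorithm 1 determines what can be learned from bandit feedback, and we do not propose it as a practical training method.

## Appendix A: Algorithms

> **Algorithm 2: Peel$(M)$.**
>
> Let $F$ be the support of $M$. For $r=1,\dots,R$, stopping early if $F$ is empty:
>
> 1. Let $p$ be the restriction of $M$ to $F$, normalized to total mass $1$. Set $Y=F$.
> 2. Write $A_Y=\lambda I+\sum_{x\in Y}p(x)\phi(x)\phi(x)^\top$. While some $x\in Y$ has $\phi(x)^\top A_Y^{-1}\phi(x)>\Lambda$, remove one such $x$ from $Y$ and recompute $A_Y$.
> 3. Output $X_r=Y$, $\ \pi_r=p(\cdot\mid Y)$ and $\Sigma_r=\lambda I+\mathbb E_{\pi_r}[\phi\phi^\top]$. Replace $F$ by $F\setminus Y$.

## Appendix B: Proofs

### B.1 The sampler and the loss estimates

**Proof of Proposition 1.** Plays have total probability $\mathbb E_{\nu_t}[1/s]\le1-\gamma$, and probes have total probability at most $\gamma$. So step 2 defines a distribution. Only plays have $w\ne0$. Hence
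$$
\mathbb Ew_j=\sum_{x,s}\frac{\nu_t(x,s)}s\cdot\frac{\rho sx_j}{b_j}=1,\qquad
\mathbb V_e^t(P_t)=\sum_{x,s}\frac{\nu_t(x,s)}s\,\rho^2s^2g_t(x).\qquad\square
$$

**Proof of Proposition 2.** Let $w^i$ be the nonzero weight vectors of $P$, with probabilities $p_i$. Define
$$
\sigma_i=\sum_j\frac{b_jw^i_j}{\rho},\qquad x^i_j=\frac{b_jw_j^i}{\rho\sigma_i},\qquad u_i=p_i\sigma_i,\qquad G_i=G(x^i).
$$
Each $x^i$ is a probability vector with at most $k$ nonzero entries. Unbiasedness gives $\sum_iu_i=1$ and $\sum_iu_ix^i=b/\rho$. Let $H=\sum_iu_i\sqrt{G_i}$. By Cauchy–Schwarz,
$$
H^2\le\sum_ip_i\sigma_i^2G_i=\rho^{-2}\sum_t\mathbb V_e^t(P).\tag{3}
$$

*Choosing the scales.* Define $\bar s_i$ by
$$
1/\bar s_i=\gamma+(1-2\gamma)\sqrt{G_i}/H,
$$
omitting the second term if $H=0$. Then $\bar s_i\le1/\gamma$, $\ \sum_iu_i/\bar s_i\le1-\gamma$, and $\bar s_i\sqrt{G_i}\le H/(1-2\gamma)$. Therefore
$$
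\sum_iu_i\psi(\bar s_i)G_i\le\frac{H^2}{1-2\gamma}+\frac{\gamma H^2}{(1-2\gamma)^2}=\frac{1-\gamma}{(1-2\gamma)^2}H^2\le(1+5\gamma)H^2,\tag{4}
$$
where the last step uses $\gamma\le1/8$.

*Rounding.* Round $\bar s_i$ up to a multiple $s_i$ of $1/T$. Since $1/\gamma$ is an integer, $s_i\le1/\gamma$. Let $\tilde x^i\in X$ be the empirical distribution of $T$ independent draws from $x^i$. Then $\mathbb E\tilde x^i=x^i$. Also $\mathbb Eg_t(\tilde x^i)\le g_t(x^i)+1/T$, because an average of $T$ independent vectors of norm at most $1$ has variance at most $1/T$.

Let $u$ be the law of $(\tilde x^i,s_i)$ when $i$ is drawn with probability $u_i$. Then $u\in\mathcal K$. Using $G_i\le T$, $\psi'\le3$ and $\psi\le2/\gamma$,
$$
\mathbb E_u[\psi(s)G(x)]\le\sum_iu_i\psi(s_i)(G_i+1)\le\sum_iu_i\psi(\bar s_i)G_i+3+\frac2\gamma .
$$
Combine this with (3), (4) and $3\le1/\gamma$. $\square$

**Proof of Proposition 3.** *Part 1.* When Peel removes $x$ from $Y$, the matrix determinant lemma gives
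$$
\det A_{Y\setminus\{x\}}=\big(1-p(x)\phi(x)^\top A_Y^{-1}\phi(x)\big)\det A_Y\le e^{-\Lambda p(x)}\det A_Y .
$$
The determinant always lies in $[\lambda^d,(1+\lambda)^d]$. So the removed $p$-mass is at most $d\ln(1+1/\lambda)/\Lambda=1/2$. Each layer thus takes at least half of the remaining mass, and $2^{-R}\le T^{-2}$.

*Part 2.* Since $\pi_r\ge p$ on $X_r$, we have $\Sigma_r\succeq A_{X_r}$. Hence
$$
\phi(x)^\top\Sigma_r^{-1}\phi(x)\le\Lambda\qquad\text{for all }x\in X_r.\tag{5}
$$
Cauchy–Schwarz and $g_t\le1$ give $|\hat g_t|\le R\Lambda/\gamma=B$.

*Part 3.* For $x\in X_r$,
$$
\mathbb E_t\hat g_t(x)=\phi(x)^\top\Sigma_r^{-1}(\Sigma_r-\lambda I)\theta_t=g_t(x)-\lambda\,\phi(x)^\top\Sigma_r^{-1}\theta_t .
$$
By (5) and $\Sigma_r\succeq\lambda I$, the square of the last term is at most $\lambda\Lambda n^2$. Since $\ln(1+v)\le\sqrt v$, this is at most $2n^4\sqrt\lambda=2T^{-4}\le T^{-2}$.

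*Part 4.* If $x'\in X_r$ is probed, then
$$
\sum_xM_t(x)\hat g_t(x)^2=M_t(X_r)\frac{R^2}{\gamma^2}g_t(x')^2\,\phi(x')^\top\Sigma_r^{-1}(\Sigma_r-\lambda I)\Sigma_r^{-1}\phi(x')\le M_t(X_r)\frac{R^2\Lambda}{\gamma^2}g_t(x').
$$
Multiply by the probability $\gamma\pi_r(x')/R$, use $M_t(X_r)\pi_r(x')=M_t(x')$, and sum over $r$ and $x'$. $\square$

### B.2 The upper bound

We use the following consequence of the Pythagorean inequality [18]. Let $\mathcal K$ be a closed convex set of distributions on a finite set, and let $\nu^+$ minimize $\mathrm{KL}(\cdot\,\|\,\nu)$ over $\mathcal K$ with finite value. Then $\mathrm{KL}(u\|\nu^+)\le\mathrm{KL}(u\|\nu)$ for every $u\in\mathcal K$.

**Lemma 1.** *Let $\ell_t=\mathbb E_{\nu_t}[s\,g_t(x)]$. With probability at least $1-\delta$, simultaneously for all $u\in\mathcal K$,*
$$
\sum_t\ell_t\le\mathbb E_u[\psi(s)G(x)]+\frac6\gamma+\frac2\eta\ln\frac{2|\mathcal A|}\delta .
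$$

**Proof.** Let $Z_t=\mathbb E_{\nu_t}[1/(1+y_t)]$ be the normalizer in step 4. The Pythagorean inequality gives $\mathrm{KL}(u\|\nu_1)\le\ln|\mathcal A|$ and
$$
\mathrm{KL}(u\|\nu_{t+1})\le\mathrm{KL}(u\|\tilde\nu_{t+1})=\mathrm{KL}(u\|\nu_t)+\mathbb E_u\ln(1+y_t)+\ln Z_t .
$$
Summing over $t$, we get for all $u\in\mathcal K$
$$
-\sum_t\ln Z_t\le\ln|\mathcal A|+\mathbb E_u\sum_t\ln(1+y_t).\tag{6}
$$

*The left side of (6).* By Cauchy–Schwarz and Proposition 3(1),
$$
\mathbb E_{\nu_t}\big[\psi(s)\mathbf 1\{x\in X_0\}\big]\le\sqrt{M_t(X_0)}\le\frac2{\gamma T}.
$$
Together with Proposition 3(3), this gives
$$
\mathbb E_t\mathbb E_{\nu_t}y_t\ge\eta\,\mathbb E_{\nu_t}[\psi(s)g_t(x)]-\frac{4\eta}{\gamma T}
=\eta\ell_t+\eta\gamma\,\mathbb E_{\nu_t}[s^2g_t(x)]-\frac{4\eta}{\gamma T}.
$$
By Proposition 3(4), $\psi(s)\le2s$ and the choice of $\eta$,
$$
2\,\mathbb E_t\mathbb E_{\nu_t}y_t^2\le2\eta^2B\,\mathbb E_{\nu_t}[\psi(s)^2g_t(x)]\le\eta\gamma\,\mathbb E_{\nu_t}[s^2g_t(x)].
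$$
For $|y|\le1/4$ we have $1/(1+y)\le1-y+2y^2$. The terms in $s^2$ cancel, leaving
$$
\mathbb E_tZ_t\le1-\eta\ell_t+\frac{4\eta}{\gamma T}\le\exp\Big(-\eta\ell_t+\frac{4\eta}{\gamma T}\Big).
$$
So $\prod_tZ_t\exp(\eta\ell_t-4\eta/(\gamma T))$ has expectation at most $1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$
\eta\sum_t\ell_t\le-\sum_t\ln Z_t+\frac{4\eta}\gamma+\ln\frac2\delta.\tag{7}
$$

*The right side of (6).* Every $x$ satisfies $\mathbb E_t\hat g_t(x)\le g_t(x)+1/T$, since the estimate is zero on $X_0$. Hence
$$
\mathbb E_t[1+y_t(x,s)]\le\exp\Big(\eta\psi(s)g_t(x)+\frac{2\eta}{\gamma T}\Big).
$$
Apply Markov's inequality as before and take a union bound over $\mathcal A$. With probability at least $1-\delta/2$, every action satisfies
$$
\sum_t\ln(1+y_t(x,s))\le\eta\psi(s)G(x)+\frac{2\eta}\gamma+\ln\frac{2|\mathcal A|}\delta.\tag{8}
$$
Combining (6), (7) and (8) proves the lemma. $\square$

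**Proof of Theorem 1.** Lemma 1 holds for all $u$ at once, so $u$ may depend on the realized messages. Apply it to the policy from Proposition 2, use Proposition 1, and take the infimum over $P$:
$$
\sum_t\mathbb V_e^t(P_t)\le(1+5\gamma)V^\star+\rho^2\Big(\frac9\gamma+\frac{16R\Lambda}{\gamma^2}\ln\frac{2|\mathcal A|}\delta\Big).
$$
Finally, $5\gamma\le\epsilon$, $\ 1/\gamma\le9/\epsilon$, $\ R\Lambda=O(d\ln^2(nT))$ and $\ln|\mathcal A|=O(k\ln(nT))$. $\square$

### B.3 The lower bound

**Lemma 2.** *Let $m\ge50$ be even, and let $\sigma$ be a uniformly random bijection between two sets of size $m$. A randomized procedure that adaptively asks at most $m^2/50$ questions of the form "is $\sigma(i)=j$?" receives $m/2$ distinct positive answers with probability at most $1/4$.*

**Proof.** Fix the randomness of the procedure, delete repeated questions, and stop at the $(m/2)$-th positive answer. A successful run is determined by the positions of its positive answers. So there are at most $\binom{\lfloor m^2/50\rfloor}{m/2}\le(em/25)^{m/2}$ successful runs. Each prescribes $m/2$ values of $\sigma$, and so has probability at most $(m/2)!/m!\le(2/m)^{m/2}$. The total is at most $(2e/25)^{m/2}\le1/4$. $\square$

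**Proof of Theorem 2.** Let $\Delta=\rho n^2/(4000k^2)\ge1$. Take any $\kappa\in(0,1]$ and any positive integer $T_0\le T$ with $\kappa^3T_0\le\Delta$. We choose them at the end.

*Step 1: the instance.* Let $m=2\lfloor n/6\rfloor$, so that $n/4\le m\le n/3$ and $m\ge200k$. Fix disjoint sets $D,U,W$ of $m$ neighbors each, and draw a uniform bijection $\sigma:U\to W$. Put
$$
a=\frac\rho{4n},\qquad\beta=\frac{\lceil m/\rho\rceil}m\in\Big[\frac1\rho,\frac5\rho\Big],\qquad V_0=\frac{a^2\beta m^2}k\ge\frac\rho{256k}.
$$
A *pattern* is a uniformly random vector in $\{0,\pm1\}^m$ with exactly $\beta m$ nonzero entries. Independently at each step $t\le T_0$:

- The messages on $D$ are $a$ times a pattern.
- With probability $\kappa^2$ the step is *active*. An independent pattern $\xi$ is then drawn on $U$, and $z_i=a\xi_i$, $\ z_{\sigma(i)}=-a\xi_i$ for $i\in U$.

All other messages, including those after step $T_0$, are zero.

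These messages are admissible. Indeed, $|z_j|\le\rho/n$ and $\sum_j|z_j|\le3(m+\rho)/(4n)\le1$. So we can set $\alpha_j=|z_j|+\tau(\rho/n-|z_j|)$, with $\tau\in[0,1]$ chosen to make the sum $1$, and $h_j=z_j/\alpha_j$ with $0/0=0$. The number $\tau$ depends only on whether the step is active.

Given $\sigma$, the effective variance of a sampler $P$, averaged over the messages of one step, is
$$
a^2\beta\ \mathbb E_P\Big[\sum_{j\in D}w_j^2+\kappa^2\sum_{i\in U}(w_i-w_{\sigma(i)})^2\Big].\tag{9}
$$

*Step 2: the competitor.* For each matched pair, and for each neighbor outside $D\cup U\cup W$, form a $k$-set by adding elements of $D$. Let $Q$ choose uniformly among these sets with probability $\zeta>0$, and choose a uniform $k$-subset of $D$ otherwise. Matched neighbors always have equal HT weights, so (9) is at most $V_0/(1-\zeta)$. Letting $\zeta\to0$ gives
$$
\mathbb EV^\star_{\rm HT}\le V_0T_0.\tag{10}
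$$

*Step 3: the cost of one step.* Since $\mathbb E_Pw_j=1$, Cauchy–Schwarz gives, for every nonempty set $J$,
$$
\sum_{j\in J}\mathbb E_Pw_j^2\ge\sum_{j\in J}\frac1{P(j\in S)}\ge\frac{|J|^2}{\mathbb E_P|S\cap J|}.\tag{11}
$$
Let $f_t=\mathbb E_{P_t}|S\cap(U\cup W)|\in(0,k)$. By (11), the part of (9) that comes from $D$ is at least
$$
\frac{a^2\beta m^2}{k-f_t}\ge V_0\Big(1+\frac{f_t}k\Big).\tag{12}
$$

Call $(i,j)\in U\times W$ a *candidate* at step $t$ if $\mathbb E_{P_t}[w_i^2\mathbf 1\{j\in S\}]>\frac12\mathbb E_{P_t}w_i^2$. Each $i$ lies in at most $2k$ candidates. Call the step *uninformed* if fewer than $m/2$ matched pairs are candidates.

If $(i,\sigma(i))$ is not a candidate, then
$$
\mathbb E_{P_t}(w_i-w_{\sigma(i)})^2\ge\mathbb E_{P_t}[w_i^2\mathbf 1\{\sigma(i)\notin S\}]\ge\tfrac12\mathbb E_{P_t}w_i^2 .
$$
Apply (11) to the set of such $i$. At an uninformed step, (9) is therefore at least
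$$
V_0\Big(1+\frac{f_t}k+\frac{\kappa^2k}{8f_t}\Big)\ge V_0\Big(1+\frac\kappa{\sqrt2}\Big).\tag{13}
$$

*Step 4: simulating the feedback.* We generate the algorithm's observations using only questions about $\sigma$. The messages on $D$ and the inactive steps need no questions.

At an active step let $I=S\cap U$ and $J=S\cap W$. Fix an injection $\iota:J\to U\setminus I$ and draw a pattern $\xi$ on $U$. Ask about every $(i,j)\in I\times J$ for which $\xi_i\ne0$ or $\xi_{\iota(j)}\ne0$. Report $a\xi_i$ for $i\in I$. For $j\in J$, report $-a\xi_i$ if one of these questions shows $\sigma(i)=j$, and report $-a\xi_{\iota(j)}$ otherwise.

If a matched pair $(i,j)\in I\times J$ is not asked about, then $\xi_i=\xi_{\iota(j)}=0$. So the report for $j$ is $-a\xi_{\sigma^{-1}(j)}$ whenever $\sigma^{-1}(j)\in I$, and it is $-a\xi_{\iota(j)}$ otherwise. The coordinates of $\xi$ are exchangeable, so the reports have the correct law given $\sigma$ and the past.

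The expected number of questions at an active step is at most $2\beta|I||J|\le\frac12\beta k(|I|+|J|)$. The total number $N$ of questions thus satisfies
$$
\mathbb EN\le\tfrac12\beta\kappa^2k\ \mathbb E\sum_{t\le T_0}f_t.\tag{14}
$$

*Step 5: the total cost.* We claim that
$$
\mathbb E\sum_t\mathbb V_e^t(P_t)\ge(1+\kappa/4)V_0T_0.\tag{15}
$$
If $\mathbb E\sum_{t\le T_0}f_t\ge\kappa kT_0/4$, this follows from (12). Otherwise (14) gives
$$
\mathbb EN\le\frac{\beta k^2\kappa^3T_0}8\le\frac{n^2}{6400}\le\frac{m^2}{400},
$$
so $\Pr(N>m^2/100)\le1/4$.

Fix $t\le T_0$. Consider the procedure that simulates the first $t-1$ steps, gives up if this needs more than $m^2/100$ questions, and then asks about all candidates of step $t$. There are at most $2km\le m^2/100$ candidates, so Lemma 2 applies. It follows that step $t$ is uninformed with probability at least $1-\frac14-\frac14=\frac12$. Now (12) and (13) give (15).

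*Step 6: the parameters.* Let $\kappa_0=\min\{1,(\Delta/T)^{1/3}\}$.

- If $8\epsilon\le\kappa_0$, take $\kappa=\kappa_0$ and $T_0=T$. Then $\kappa T_0=\min\{T,\Delta^{1/3}T^{2/3}\}$.
- Otherwise take $\kappa=8\epsilon$ and $T_0=\lfloor\Delta/\kappa^3\rfloor\le T$. Then $\kappa T_0\ge\Delta/(128\epsilon^2)$.

In both cases $\epsilon\le\kappa/8$, so (10) and (15) give
$$
\mathbb E\Big[\sum_t\mathbb V_e^t(P_t)-(1+\epsilon)V^\star_{\rm HT}\Big]\ge\frac{\kappa V_0T_0}8\ge\frac{c\rho}k\min\Big\{T,\ \Delta^{1/3}T^{2/3},\ \frac\Delta{\epsilon^2}\Big\}.
$$
The sequence was drawn independently of the algorithm, so some fixed sequence attains this bound. $\square$

**Proof of Corollary 1.** Importance sampling with $k$ independent draws from $b/\rho$ has
$$
\mathbb V_e^t\le\|\mu(t)\|^2+\frac\rho k\sum_j\frac{\|z_j(t)\|^2}{b_j}\le1+\frac\rho k\le2\rho .
$$
Hence $V^\star\le2\rho T$ and $\mathcal R_\epsilon\le\mathcal R_0\le2\rho T$.

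Let $A=k\rho^2d\ln^3(nT)$. Algorithm 1 does not depend on $\delta$, so integrating the tail in Theorem 1 gives $\mathcal R_\epsilon\le CA/\epsilon^2$ for $\epsilon\in[1/T,1]$. For $\epsilon<1/T$ the same bound follows from $\mathcal R_\epsilon\le2\rho T$.

If $A\le\rho T$, run Algorithm 1 with $\epsilon'=(A/(\rho T))^{1/3}\in[1/T,1]$. Its regret is at most $2\epsilon'\rho T+CA/\epsilon'^2=O(A^{1/3}(\rho T)^{2/3})$. If $A>\rho T$, this bound on $\mathcal R_0$ follows from $\mathcal R_0\le2\rho T$.

These estimates give both upper bounds. The lower bound follows from Theorem 2 and $V^\star\le V^\star_{\rm HT}$. $\square$

### B.4 Horvitz–Thompson weights

**Proof of Theorem 3.** We build a chain of cancellations that forces every good HT sampler to have an exponentially small inclusion probability. A single unexpected step then exploits it.

*Step 1: the instance.* Let $L=\lfloor n/k\rfloor-3\ge1$. Divide the neighbors into:

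- blocks $A_1,\dots,A_L$ of size $k-2$, each with a distinguished element $a_l\in A_l$;
- links $v_0,\dots,v_L$;
- a set $D$ of size $2k$;
- the remaining *idle* neighbors, of which there are at least $k$.

Write $S_l=A_l\cup\{v_{l-1},v_l\}$ and $\bar w=\frac1{2k}\sum_{j\in D}w_j$. The *test forms* are the linear forms $w_j-w_{a_l}$ for $j\in A_l\setminus\{a_l\}$, together with
$$
F_0=w_{v_0}-w_{a_1},\qquad F_l=w_{v_l}-\tfrac34w_{a_l}-\tfrac14w_{a_{l+1}}\ \ (1\le l<L),\qquad F_L=w_{v_L}-\tfrac34w_{a_L}-\tfrac14\bar w .
$$
There are at most $n$ of them.

Draw $t^*$ uniformly from $\{1,\dots,T\}$. At each step $t\ne t^*$, let $h(t)$ be the coefficient vector of an independent, uniformly chosen test form. At step $t^*$, let $h$ be a uniformly random vector $\xi$ with $k$ entries $+1$ and $k$ entries $-1$ on $D$, and zeros elsewhere. Note that $\mathbb V_e^t(Q)=n^{-2}\,\mathbb E_Q\langle w,h(t)\rangle^2$.

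*Step 2: the competitor.* Give $S_l$ probability $3^{-l}$. With probability $3^{-L-1}$, take $v_L$, a uniform element of $D$ with $\xi_j=1$, a uniform element of $D$ with $\xi_j=-1$, and $k-3$ idle neighbors. Otherwise take a uniform $k$-set of idle neighbors.

When sampled, elements of $A_l$ have weight $3^l$, the link $v_0$ has weight $3$, the link $v_l$ has weight $\frac34 3^l$ for $l\ge1$, and elements of $D$ have weight $k3^{L+1}$. Substitution shows that every test form, and $\langle w,\xi\rangle$, vanishes on every sampled set. So $V^\star_{\rm HT}=0$.

*Step 3: passing the tests forces large weights.* Let $\tau=1/(8k)$. Suppose an HT sampler $Q$ has $\mathbb E_QF^2\le\tau^2$, and hence $\mathbb E_Q|F|\le\tau$, for every test form $F$.

For each $j\in S_l\setminus\{a_l\}$, some test form satisfies $|F|\ge w_{a_l}/4$ whenever $j\notin S$. Thus
$$
Q(j\notin S\mid a_l\in S)=\mathbb E_Q[w_{a_l}\mathbf 1\{j\notin S\}]\le4\tau .
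$$
Since $|S_l|=k$, a union bound gives $Q(S_l)\ge q_{a_l}/2$. Evaluating $F_l$ on $S_l$, and on $S_{l+1}$ when $l<L$, now gives
$$
\Big|\frac{q_{a_l}}{q_{v_l}}-\frac34\Big|\le2\tau\le\frac1{12},\qquad\Big|\frac{q_{a_{l+1}}}{q_{v_l}}-\frac14\Big|\le\frac1{12}.
$$
Hence $q_{v_{l+1}}\le\frac32q_{a_{l+1}}\le\frac12q_{v_l}$ for $1\le l<L$, and so $q_{v_L}\le2^{1-L}$.

The form $F_L$ also gives $\mathbb E_Q[\bar w\mathbf 1\{v_L\notin S\}]\le4\tau\le1/2$. Since $\mathbb E_Q\bar w=1$, Cauchy–Schwarz yields $1/4\le q_{v_L}\mathbb E_Q\bar w^2$. Thus $\mathbb E_Q\bar w^2\ge2^{L-3}$.

Finally, $\mathbb E\xi_i\xi_j=-1/(2k-1)$ for distinct $i,j\in D$, and at least $k$ of the weights on $D$ vanish. Therefore
$$
\mathbb E_\xi\langle w,\xi\rangle^2=\frac{2k}{2k-1}\sum_{j\in D}(w_j-\bar w)^2\ge k\bar w^2 .
$$
So every HT sampler has expected cost at least $\tau^2/n^3$ on a test step, or at least $k2^{L-3}/n^2$ on step $t^*$.

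*Step 4: the total cost.* Couple the run with one in which all steps are test steps, and let $Q_t^0$ be the sampler chosen in that run. Then $Q_t=Q_t^0$ for $t\le t^*$. Moreover, $Q_t^0$ is independent of $t^*$, of $\xi$ and of the form drawn at step $t$.

For $t\le T/2$ we have $\Pr(t^*>t)\ge1/2$ and $\Pr(t^*=t)=1/T$. The expected cost of such a step is therefore at least
$$
n^{-2}\min\{\tau^2/(2n),\ k2^{L-3}/T\}.
$$
There are at least $T/3$ such steps, and $k\ge3$. This proves the bound on average over the sequence, and hence for some fixed sequence. $\square$

### B.5 Computation

**Proof of Proposition 4.** We reduce from Exact Cover by 3-Sets, which is NP-complete [19]. An instance is a family of triples in a universe of size $3m$, and it asks whether $m$ of the triples cover the universe. We may assume that $m\ge3$ and that every element lies in some triple. List each triple twice, so that every element $e$ has degree $\deg e\ge2$.

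Set $k=m+1$. The neighbors carry vectors $v_j\in\mathbb R^{3m}$:

- a root $0$ carries $-\mathbf 1$;
- each listed triple carries its indicator vector;
- each element $e$ carries $-(\deg e-1)$ times the $e$-th basis vector;
- $k$ idle neighbors carry $0$.

Run the algorithm on the constant sequence $h_j=v_j/n$, and accept if some sampled set contains an exact cover. Instances without an exact cover are never accepted.

Suppose a cover exists. Let $Q$ be uniform on the following sets, of which there are at most $n$:

- the root together with the cover;
- each other listed triple together with its three elements and $k-4$ idle neighbors;
- the set of all idle neighbors.

The HT estimate vanishes on each of these sets, so $V^\star_{\rm HT}=0$.

Let $w_0$ be the root's weight at a uniformly random step of the run. Let $E$ be the event that the set sampled at that step contains an exact cover. If the root is sampled and $E$ fails, the at most $m$ sampled triples miss some element. That coordinate of $\hat\mu$ is then at most $-w_0/n^2$. The assumed guarantee gives
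$$
\mathbb E[w_0^2\mathbf 1_{E^c}]\le n^4p(n)T^{-a}\le\tfrac14
$$
for a suitable $T$ polynomial in $n$. Since $\mathbb Ew_0=1$, it follows that $\mathbb E[w_0\mathbf 1_E]\ge1/2$.

Next, fix $t$ and change the sequence at step $t$ only, by setting all embeddings except the root's to zero. The law of the root's weight at step $t$ is unchanged, and $Q$ has total cost at most $1$ on the new sequence. Applying the guarantee to each such sequence and averaging over $t$ gives $\mathbb Ew_0^2\le2n^4p(n)T$.

By Cauchy–Schwarz, $\Pr(E)\ge1/(8n^4p(n)T)$. Polynomially many independent runs therefore find a cover with probability at least $1/2$. $\square$
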